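\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\cl}{\mathbf{cl}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\truth}{\mathbf{true}}
\newcommand{\U}{\mathbin{U}}
\newcommand{\Rel}{\mathbin{\bar U}}
\newcommand{\rX}{\mathrel{r_X}}

\title{A Tableau for CTL* with Singly Exponential Branches\\ at Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general bounds on decision time and model size for CTL* are doubly exponential in the length of the formula. We show that the second exponential is due to one syntactic parameter. The \emph{width} of a formula is the largest number of pairwise non-nested occurrences of until governed by a single universal path quantifier.

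We give a tree-shaped tableau, sound and complete for all of CTL*, whose loop tests inspect only the current branch. For a formula of length $n$ and width $w$, its branches have length at most $2^{n^{O(1)}2^{O(w)}}$. The same bound holds for model size, and for the running time of a search that shares work between branches. Satisfiability is therefore EXPTIME-complete at every fixed width, however deeply the temporal operators are nested. For branch length and model size, the doubly exponential dependence on $w$ is unavoidable.
\end{abstract}

\section{Introduction}

CTL* allows any linear-time formula to appear under a path quantifier, and this freedom is expensive. Satisfiability is EXPTIME-complete for CTL \cite{FL79,EH85} and 2EXPTIME-complete for CTL* \cite{ES84,VS85,EJ99}. The higher complexity already appears when temporal operators are merely placed side by side under a quantifier, without nesting \cite{JL03}. In this paper we prove a converse: if only boundedly many untils stand side by side, then no amount of nesting produces the second exponential.

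Our starting point is the tableau of Reynolds \cite{Rey13}, which refines \cite{Rey11}. It builds a tree with up-links, and it is sound and complete. Up-links are approved by a test on the whole tableau built so far. Termination comes from a cut-off on branch length, at least doubly exponential, which is taken from a small model theorem. A better repetition check is left for later work. The games of Friedmann, Latte and Lange \cite{FLL13} attain the best general bounds known to us, namely time and model size $2^{2^{O(n)}}$ with linear branching. Afshari, Leigh and Men\'endez Turata \cite{ALM23} give a cyclic proof system for validity.

We keep the shape of Reynolds' tableau but use richer labels. A branch stops as soon as a label repeats, and a test on that branch decides whether it loops or fails. Our main result is that only
\[
2^{\,n^{O(1)}\,2^{O(w)}}
\]
labels can arise, where $n$ is the length of the formula and $w$ is its width. Since $w\le n$, this recovers the bound $2^{2^{O(n)}}$. When $w=O(\log n)$ it is singly exponential. Untils governed by existential quantifiers do not contribute to $w$. Neither do next operators, nor untils stacked on top of other untils.

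The counting argument is the main new ingredient. Kuhtz and Finkbeiner \cite{KF12} observed, for the purpose of parallel path checking, that a chain of temporal operators unrolls into a monotone planar circuit. Such circuits can be evaluated by following blocks of ones through them \cite{Gol80,DC89}. We show that passing through a whole chain multiplies a suitable measure of the variety of truth sequences by only a constant, whatever the length of the chain. A formula with $w$ innermost untils splits into fewer than $2w$ chains.

The other ingredients are adapted from known ones, and we credit them where they are used. We report no implementation.

Section~\ref{sec:syn} defines width and states the results. Section~\ref{sec:blocks} introduces the contents of labels. Sections~\ref{sec:tab} and~\ref{sec:eg} give the rules and an example, and Sections~\ref{sec:sound} and~\ref{sec:compl} prove soundness and completeness. Section~\ref{sec:count} counts the labels. Section~\ref{sec:complex} covers complexity, lower bounds and comparisons.

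\section{Syntax and Semantics}\label{sec:syn}

A \emph{structure} $M=(S,R,g)$ consists of a set of states, a total binary relation on them, and a set $g(s)$ of atoms for each state. A \emph{fullpath} is an infinite $R$-path $\sigma=\sigma_0\sigma_1\ldots$, and $\sigma_{\ge i}$ is its suffix from $\sigma_i$.

Formulas are built from atoms and $\truth$ by $\neg$, $\wedge$, $X$, $U$ and $A$. They are evaluated on fullpaths, with the Boolean cases as usual:
\begin{center}
\begin{tabular}{lll}
$M,\sigma\models p$ & iff & $p\in g(\sigma_0)$;\\
$M,\sigma\models X\alpha$ & iff & $M,\sigma_{\ge1}\models\alpha$;\\
$M,\sigma\models\alpha\U\beta$ & iff & for some $i$, $M,\sigma_{\ge i}\models\beta$ and $M,\sigma_{\ge j}\models\alpha$ for all $j<i$;\\
$M,\sigma\models A\alpha$ & iff & $M,\sigma'\models\alpha$ for every fullpath $\sigma'$ from $\sigma_0$.
\end{tabular}
\end{center}
A formula is \emph{satisfiable} if it holds on some fullpath of some structure. We use the usual Boolean abbreviations, together with $F\alpha=\truth\U\alpha$, $G\alpha=\neg F\neg\alpha$ and $E\alpha=\neg A\neg\alpha$.

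Length and width refer to the parse tree after abbreviations have been expanded. In particular, $\leftrightarrow$ duplicates its arguments. The \emph{length} is the number of nodes of that tree.

\begin{definition}[width]
An occurrence of $A$ is \emph{universal} if it lies under an even number of negations, and \emph{existential} otherwise. An occurrence of $U$ is \emph{governed} by the nearest $A$ above it, if there is one. It is \emph{innermost} if no other occurrence of $U$ governed by the same $A$ lies below it. The \emph{width} is the least $w\ge1$ such that each universal $A$ governs at most $w$ innermost occurrences of $U$.
\end{definition}

For example, $A(GFp\to GFq)$ has width 2. Every CTL formula has width 1. So do
\[
A\bigl((\cdots((p_1\U p_2)\U p_3)\cdots)\U p_k\bigr)
\quad\text{and}\quad
AG\bigl(p_1\to F(q_1\wedge XG(p_2\to F(q_2\wedge\cdots)))\bigr).
\]

Fix a formula $\phi$ of length $n$ and width $w$. Call a quantity \emph{small} if it is at most $n^c2^{cw}$ for an absolute constant $c$. The following theorem refers to the tableaux defined in Section~\ref{sec:tab}.

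\begin{theorem}\label{thm:main}
Let $\phi$ be a CTL* formula of length $n$ and width $w$.
\begin{enumerate}
\item $\phi$ is satisfiable iff it has a successful tableau.
\item In every tableau for $\phi$, a node has at most $n+1$ successors and a branch has at most $2^{n^{O(1)}2^{O(w)}}$ nodes. So every construction of a tableau terminates.
\item Satisfiability of $\phi$ can be decided in deterministic time $2^{n^{O(1)}2^{O(w)}}$. If $\phi$ is satisfiable, it has a model with at most that many states.
\end{enumerate}
\end{theorem}

An \emph{up-link} in a tree is an extra edge from a node to one of its ancestors. A node counts as its own ancestor.

\begin{theorem}\label{thm:lower}
For each $m\ge1$ there is a satisfiable formula $\theta_m$ of length $O(m)$ and width $2m+3$ all of whose models have at least $2^{2^m}$ states. Any finite tree with up-links that satisfies $\theta_m$ at its root has a branch with at least $2^{2^m}$ nodes, and has at least $2^{2^{2^m}}$ nodes in all.
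\end{theorem}

\section{Hues, Registers and Monitors}\label{sec:blocks}

\subsection{Obligations}

We first replace quantified subformulas by atoms, in the manner of \cite{ES84}. Number the occurrences of such subformulas in $\phi$ as $A\alpha_1,A\alpha_2,\ldots$, and take fresh atoms $q_1,q_2,\ldots$. For an occurrence $\psi$ of a subformula, obtain $\psi^\circ$ by replacing each outermost $A\alpha_i$ in it by $q_i$. Put
\[
\gamma_i=G(q_i\to\alpha_i^\circ)\quad\text{for universal } i,
\qquad
\varepsilon_e=\neg\alpha_e^\circ\quad\text{for existential } e.
\]
The \emph{obligations} on a pair $(M,\sigma)$ are these:
\begin{itemize}
\item[O1)] $\sigma$ satisfies $\phi^\circ$;
\item[O2)] every fullpath from $\sigma_0$ satisfies every $\gamma_i$;
\item[O3)] for existential $e$, each state reachable from $\sigma_0$ at which $q_e$ is false starts a fullpath satisfying $\varepsilon_e$.
\end{itemize}

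\begin{lemma}\label{lem:obl}
If $(M,\sigma)$ meets the obligations, then $M,\sigma\models\phi$. If $\phi$ is satisfiable, then some pair meets the obligations.
\end{lemma}
\begin{proof}
For the second claim, take a model and make $q_i$ true exactly where $A\alpha_i$ holds.

For the first, consider fullpaths from states reachable from $\sigma_0$. We show by induction that $\psi^\circ$ implies $\psi$ when the occurrence $\psi$ lies under an even number of negations, and that $\psi$ implies $\psi^\circ$ otherwise. Negation exchanges the two cases, and $\wedge$, $X$ and $U$ are monotone. The case of a universal $A$ follows from O2, and that of an existential $A$ from O3. Now apply O1.
\end{proof}

\subsection{Hues}

Obligations O1 and O3 concern single paths. We handle them with a simple version of the hues of \cite{Rey11}. Let $\cl$ consist of the subformulas of $\phi^\circ$ and of the $\varepsilon_e$, the atoms of $\phi$, and all the $q_i$. It has $O(n)$ members.

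\begin{definition}[hue, $r_X$]
A \emph{hue} is a set $h\subseteq\cl$ that respects the truth tables of $\truth$, $\neg$ and $\wedge$ on $\cl$. Its \emph{valuation} $\val(h)$ is the set of atoms in it. Put $h\rX h'$ iff, for the formulas of $\cl$,
\begin{itemize}
\item[R1)] $X\alpha\in h$ iff $\alpha\in h'$; and
\item[R2)] $\alpha\U\beta\in h$ iff either $\beta\in h$, or $\alpha\in h$ and $\alpha\U\beta\in h'$.
\end{itemize}
An infinite $r_X$-sequence of hues is \emph{fulfilling} if, for each $\alpha\U\beta\in\cl$, infinitely many of its hues contain $\beta$ or omit $\alpha\U\beta$.
\end{definition}

The \emph{actual hue} of a fullpath is the set of members of $\cl$ true on it. The actual hues of the suffixes of a fullpath form a fulfilling sequence.

Conversely, a fulfilling sequence with the same valuations as a fullpath consists of those actual hues. This follows by induction on formulas. In the until case, R2 carries $\alpha\U\beta$ backwards from a witness. It also carries $\alpha\U\beta$ forwards until $\beta$ appears, and fulfilment ensures that $\beta$ does appear.

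\subsection{Registers}

Obligation O2 concerns all paths, so it needs a deterministic check. Fix $\gamma=\gamma_i$. Call a formula \emph{local} if it contains no until. Push $\neg$ and $X$ inwards in $\gamma$ until they occur only within local formulas. This uses $\vee$, the dual operator $\alpha\Rel\beta=\neg(\neg\alpha\U\neg\beta)$, and the fact that $X$ distributes over all these connectives. No occurrence of until is duplicated.

The truth of a local subformula at position $t$ depends only on the valuations at $t,\ldots,t+n$. We call such a sequence of $n+1$ valuations a \emph{window}. The idea of treating bounded look-ahead separately from the unbounded operators appears in \cite{NP10}.

The occurrences of non-local subformulas are the \emph{registers}. They form a tree $T$ with $O(n)$ nodes and at most $w$ leaves, in which each node has at most two children. Let $V=\{0,1\}^T$.

List the registers with children before parents. A window $W$ defines a map $f_W:V\to V$, computed by updating the registers $v$ in that order:
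\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
$\wedge$: & $x_v:=l\wedge r$ & $U$: & $x_v:=r\vee(l\wedge x_v)$\\
$\vee$: & $x_v:=l\vee r$ & $\bar U$: & $x_v:=r\wedge(l\vee x_v)$
\end{tabular}
\end{center}
Here $l$ and $r$ are the values of the left and right arguments of $v$. The value of a local argument is its truth value in $W$. The value of any other argument is the current content of its register.

Given an infinite word of valuations, let $f_t$ be the map of the window starting at $t$. A \emph{thread} is a sequence $y^0,y^1,\ldots$ in $V$ with $y^t=f_t(y^{t+1})$ for all $t$. The truth values of the registers along the word form a thread $\tau$. Let $L_t$ be the set of values taken by threads at time $t$.

Order $V$ lexicographically along the list of registers. Take $1<0$ at the $\bar U$-registers and $0<1$ at all others.

\begin{lemma}\label{lem:least}
For all sufficiently large $t$, $\tau^t$ is the least element of $L_t$.
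\end{lemma}
\begin{proof}
Threads that differ at one time differ at all later times, so there are at most $|V|$ threads. It therefore suffices to compare $\tau$ with one other thread $y$.

Let $v$ be the first register on which they ever differ. The arguments of $v$ always agree. So $v$ is a $U$- or $\bar U$-register, and a difference at $v$ at time $t$ forces one at time $t+1$. If $v$ is a $U$-register and $\tau^t_v=1$, then working backwards from the witness gives $y^t_v=1$. Hence eventually $\tau^t_v=0$ and $y^t_v=1$. The case of $\bar U$ is dual.
\end{proof}

\subsection{Monitors}

The \emph{rank} of a map is the size of its image. A monitor keeps compositions of the $f_t$, one for each rank. This adapts the algebraic approach to determinisation described by Colcombet \cite{Col11}.

\begin{definition}[monitor]
The state of the \emph{monitor} for $\gamma$ is a list $(F_0,\ldots,F_m)$ of maps $V\to V$, initially $(\id)$. On reading a window $W$ it forms
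\[
(G_0,\ldots,G_{m+1})=(F_0\circ f_W,\ \ldots,\ F_m\circ f_W,\ \id)
\]
and deletes each $G_j$ with $j\ge1$ whose rank equals that of $G_{j-1}$. If anything is deleted, the \emph{grade} of the step is the least deleted index $j$. Its \emph{verdict} is the root bit of $G_0(z)$, where $z$ is the least vector at which $G_j$ takes its least value.
\end{definition}

Write $F[s,t]=f_s\circ\cdots\circ f_{t-1}$, with $F[t,t]=\id$. After $t$ steps, the entries are the maps $F[s_j,t]$ for certain \emph{start times} $0=s_0<\cdots<s_m\le t$. The rank of $F[s,t]$ is non-decreasing in $s$. So the ranks in the list strictly increase, and the list has at most $|V|$ entries.

\begin{lemma}\label{lem:monitor}
On any infinite word, some grade occurs infinitely often. If $j$ is the least such grade, then all but finitely many steps of grade $j$ have the truth value of $\gamma$ as their verdict.
\end{lemma}
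\begin{proof}
Each step appends an entry to a list of bounded length, which gives the first claim.

From some point on, the first $j$ entries are present and are never deleted. Let $s^*$ be the start time of entry $j-1$ from then on. The images of $F[s^*,t]$ decrease as $t$ grows. By K\"onig's lemma their intersection is $L_{s^*}$, so they eventually equal $L_{s^*}$.

Consider a later step of grade $j$, with $G_j=F[s,t]$. The image of $G_j$ contains $L_s$. Its size is the rank of $F[s^*,t]$, which is $|L_{s^*}|$, and $|L_{s^*}|\le|L_s|$. So the image is exactly $L_s$.

Each start time is deleted at most once, so $s$ tends to infinity along these steps. By Lemma~\ref{lem:least}, eventually $G_j(z)=\tau^s$. Then $G_0(z)=F[0,s](\tau^s)=\tau^0$, whose root bit is the truth value of $\gamma$.
\end{proof}

\section{Tableau}\label{sec:tab}

The requirements on infinite paths are expressed by \emph{complaints}, which an edge may \emph{raise} or \emph{settle}. There is a complaint for each until formula in $\cl$. There is also a complaint $(i,j)$ for each universal $i$ and each possible grade $j$. Outstanding complaints wait in a queue, which is a form of index appearance record \cite{Saf92}.

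\begin{definition}[label]
A \emph{label} consists of a hue $h$, a sequence $P$ of $n$ valuations, a state of the monitor of each $\gamma_i$, and a queue $Q$ of distinct complaints. It is \emph{initial} if $\phi^\circ\in h$, all valuations in $P$ are empty, all monitors are in state $(\id)$, and $Q$ is empty.
\end{definition}

There are only finitely many labels. A tableau starts as a single root with an initial label. It grows by applying the following rule, once to each node.

\medskip\noindent\textbf{STEP.} Let the node have hue $h$. Choose a hue $h'_0$ with $h\rX h'_0$. For each existential $e$ with $q_e\notin h$, choose hues $h_e\rX h'_e$ with $\val(h_e)=\val(h)$ and $\varepsilon_e\in h_e$. If no such choice exists, the tableau fails.

Propose one outgoing edge numbered $0$, and one numbered $e$ for each of these $e$. The label at the end of an edge is obtained as follows.
\begin{itemize}
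\item[S1)] Its hue is $h'_0$ or $h'_e$, respectively.
\item[S2)] Let $W$ be $P$ followed by $\val(h)$. Every monitor reads $W$, and the new $P$ consists of the last $n$ valuations of $W$.
\item[S3)] The complaint $\alpha\U\beta$ is raised if the edge is numbered $0$, $\alpha\U\beta\in h$ and $\beta\notin h$. Otherwise it is settled.
\item[S4)] The complaint $(i,j)$ is raised if the step of monitor $i$ has grade $j$ and verdict $0$. It is settled if that step has a grade less than $j$.
\item[S5)] Settled complaints leave $Q$. Raised complaints not already in $Q$ join at the back, in a fixed order.
\end{itemize}

Each edge also has a \emph{priority}. Find the first complaint in the old queue that the edge raises or settles, and let $p\ge1$ be its position. The priority is $2p$ if that complaint is settled and $2p+1$ if it is raised. If there is no such complaint, the priority is $\infty$, which counts as even.

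\medskip
A proposed edge from $u$ leads to a new child of $u$, unless its label is that of an ancestor $t$ of $u$. In that case let $p$ be the least priority among the proposed edge and the tree edges from $t$ down to $u$.

\medskip\noindent\textbf{LOOP.} If $p$ is even, the proposed edge becomes an up-link from $u$ to $t$.

\smallskip\noindent\textbf{PRUNE.} If $p$ is odd, the tableau fails.

\medskip
A tableau is \emph{successful} if STEP has been applied to every node without failure. The name PRUNE comes from the LTL tableau of \cite{Rey16}, where the test is different. Stopping at the first cycle is a standard device in positional games \cite{EM79}.

\section{Tableau Examples}\label{sec:eg}

For $\phi=AFp$ the only universal obligation is $\gamma=G(q\to Fp)$. Its registers are $Fp$, $\neg q\vee Fp$ and $\gamma$, in that order. They form a single chain.

On a word where $q$ is always true and $p$ is always false, every step uses the map
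\[
f(x_1,x_2,x_3)=(x_1,\ x_1,\ x_1\wedge x_3).
\]
Its image is $\{000,110,111\}$, and $f\circ f=f$. After one step the monitor is in state $(f,\id)$. Each later step forms $(f,f,\id)$ and deletes entry 1. The least element of the image is $000$, so the verdict is $0$. The same complaint is raised again and again and is never settled. This is the behaviour that PRUNE detects.

If $p$ is always true instead, the map is $(x_1,x_2,x_3)\mapsto(1,1,x_3)$. The root is a $\bar U$-register, so the least element of the image is $111$ and the verdict is $1$.

\section{The LOOP Test and Soundness}\label{sec:sound}

A \emph{play} is an infinite sequence of edges produced by STEP, starting at an initial label. It is \emph{fair} if every complaint that is raised infinitely often is also settled infinitely often.

\begin{lemma}\label{lem:fair}
For a play, the following are equivalent.
\begin{enumerate}
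\item The least priority occurring infinitely often is even.
\item The play is fair.
\item Its valuations satisfy every $\gamma_i$; and if from some point on all its edges are numbered $0$, then its hues from that point form a fulfilling sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
We first compare 1 and 2. Call a complaint \emph{permanent} if from some point on it stays in the queue. If there are $k$ permanent complaints, they eventually occupy positions $1,\ldots,k$ in a fixed order. The play is unfair iff one of them is raised infinitely often. In that case the least recurring priority is $2p+1$, where $p$ is the first position holding such a complaint.

If the play is fair, then eventually all priorities are at least $2(k+1)$, and any occupant of position $k+1$ stays there until it is settled. So either $2(k+1)$ recurs, or eventually all priorities are $\infty$.

Now we compare 2 and 3. Monitor $i$ reads the valuations of the play preceded by $n$ empty valuations. This padding does not affect $\gamma_i$, because $q_i$ is false in it. Let $j^*$ be the least recurring grade of the monitor. For $j<j^*$ the complaint $(i,j)$ is raised only finitely often, and for $j>j^*$ it is settled infinitely often. The complaint $(i,j^*)$ is settled only finitely often. By Lemma~\ref{lem:monitor}, it is raised infinitely often iff $\gamma_i$ is false.

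Finally, each edge either raises or settles each until complaint. Fairness for these complaints is therefore the second half of condition 3.
\end{proof}

\begin{lemma}[soundness]\label{lem:sound}
Consider a labelled graph with an initial label at its root, in which the edges from each node are those of an application of STEP. Suppose that every infinite path from the root is fair. Then the graph, with the valuations of its hues, satisfies $\phi$ on a fullpath from the root. Every successful tableau is such a graph.
\end{lemma}
\begin{proof}
We check the obligations using Lemma~\ref{lem:fair}. Obligation O2 is immediate. For O1, follow the edges numbered $0$ from the root. The hues form a fulfilling sequence, so they are actual hues, and the first contains $\phi^\circ$.

For O3, take edge $e$ from the given reachable node and then follow the edges numbered $0$. Replace the first hue by $h_e$, which has the same valuation. The result is a fulfilling sequence whose first hue contains $\varepsilon_e$. Lemma~\ref{lem:obl} now gives $\phi$.

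Now take an infinite path in a successful tableau, and let $p$ be its least recurring priority. Some edge of priority $p$ lies on a simple cycle of recurring edges. This cycle contains an up-link, say from $u$ to $t$. A subtree can be entered only by the tree edge into its root, so the cycle also contains every tree edge from $t$ down to $u$. Being simple, it contains nothing else. Its least priority is $p$, so $p$ is even by LOOP, and the path is fair.
\end{proof}

\section{Completeness}\label{sec:compl}

Consider the following finite parity game. Builder chooses an initial label. At each label she chooses an application of STEP, losing if there is none, and her opponent chooses one of its edges. Builder wins an infinite play if its least recurring priority is even.

We use positional determinacy: in a finite parity game, a player who wins from a position has a winning strategy from it that depends only on the current position \cite{EJ91}.

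\begin{lemma}[completeness]\label{lem:compl}
If $\phi$ is satisfiable, then Builder wins the game. If Builder wins the game, then $\phi$ has a successful tableau.
\end{lemma}
\begin{proof}
Let $(M,\sigma)$ meet the obligations. Builder maintains a fullpath $\rho$ whose actual hue is the hue of the current label, starting with $\rho=\sigma$. She takes $h'_0$ to be the actual hue of $\rho_{\ge1}$. For each required $e$, obligation O3 gives a fullpath $\rho^e$ from $\rho_0$ that satisfies $\varepsilon_e$. She takes $h_e$ and $h'_e$ to be the actual hues of $\rho^e$ and $\rho^e_{\ge1}$. She continues with $\rho_{\ge1}$ or $\rho^e_{\ge1}$, according to the edge chosen.

Any resulting play traces a fullpath from $\sigma_0$, which satisfies every $\gamma_i$ by O2. If the play eventually uses only edges numbered $0$, its hues are from then on the actual hues along one fullpath. By Lemma~\ref{lem:fair}, Builder wins.

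Now apply STEP according to a positional winning strategy. A choice is always available. Whenever a label repeats on a branch, the opponent could go round that cycle for ever. Its least priority is therefore even, and PRUNE never applies. The labels on a branch are distinct, so the construction ends with a successful tableau.
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:compl} prove part 1 of Theorem~\ref{thm:main}.

\section{Stopping Repetition: Counting the Labels}\label{sec:count}

Although $V$ may have exponentially many elements, we shall see that monitors keep short lists and use few maps.

An \emph{instruction} replaces the content of one register of $T$ by a monotone Boolean function of that content and the contents of its children. A \emph{program} is a finite sequence of instructions. Each $f_W$, and hence each composition of such maps, is computed by a program. The aim of this section is the following lemma, in which the length of the program is unrestricted.

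\begin{lemma}\label{lem:prog}
\begin{enumerate}
\item In any program, the number of instructions at which the rank of the map computed so far drops is small.
\item The logarithm of the number of maps $V\to V$ computed by programs is small.
\end{enumerate}
\end{lemma}

\subsection{Walls}

A \emph{move} acts on the binary words of a given length, at a position that does not depend on the word. It duplicates a cell, or deletes a cell, or replaces two neighbouring cells by their conjunction or by their disjunction. A \emph{planar map} is a composition of moves.

Imagine a $0$ beyond each end of a word of length $m$. The word then has \emph{gaps} $0,\ldots,m$, with gap $j$ following cell $j$. A gap holds a \emph{rising wall} if its two sides read $01$, and a \emph{falling wall} if they read $10$. The walls alternate in type and determine the word.

A move carries walls to new gaps as follows.
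\begin{itemize}
\item Duplicating cell $i$ sends each gap $j\ge i$ to $j+1$.
\item Deleting cell $i$ sends each gap $j\ge i$ to $j-1$.
\item Combining cells $i$ and $i+1$ sends each gap $j>i$ to $j-1$. Under conjunction, a rising wall in gap $i$ stays at $i$ and a falling wall goes to $i-1$. Under disjunction the two types exchange roles.
\end{itemize}
All other gaps keep their numbers. If two walls land in the same gap, both \emph{die}. The remaining walls are exactly those of the new word. In particular, no wall is ever created, and living walls keep their order.

For each initial gap and each type, these rules define a \emph{track} through the whole sequence of moves. Tracks do not depend on the word, and a wall follows its track until it dies. The tracks of the two end gaps stay in the end gaps. The rules also give three facts.
\begin{itemize}
\item[T1)] Two tracks in different gaps may land together in one move, but cannot exchange order in that move.
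\item[T2)] Tracks of the same type that are together stay together.
\item[T3)] In a set of tracks occupying distinct gaps, at most one pair lands together in one move.
\end{itemize}

\begin{lemma}\label{lem:short}
Take a sequence of moves from words of length $m$ to words of length $m'$. It is computed by a Boolean circuit of size $O((m+m'+1)^2)$. At most $(2m+2)^2$ of the moves identify two different words reachable at that stage.
\end{lemma}
\begin{proof}
There are $2m+2$ tracks. Two walls die together precisely when their tracks first meet, provided both are still alive.

The circuit keeps one bit per track, saying whether it carries a living wall. It goes through the pairs of tracks that meet, in order of first meeting, and clears both bits if both are set. Ties do not matter, by T3. An output cell is the parity of the number of surviving walls to its left.

Now consider a move at which no two tracks meet for the first time. No wall dies. By T2, tracks of the same type in different gaps remain in different gaps. So different sets of walls remain different.
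\end{proof}

The next lemma says that the context of a fixed piece of a word has very little influence on the walls within that piece. The \emph{inner walls} of an interval of cells are the walls between two of its cells.

\begin{lemma}\label{lem:four}
Fix a planar map, an interval $I$ of cells, and the contents of $I$. As the cells outside $I$ vary, the set of inner walls of $I$ that survive takes at most four values.
\end{lemma}
\begin{proof}
We go through the moves, maintaining a list $v_1,\ldots,v_r$ of inner walls such that:
\begin{itemize}
\item[(i)] all other inner walls are dead in every word under consideration;
\item[(ii)] the tracks of $v_1,\ldots,v_r$ are in strictly increasing gaps, and their types alternate;
\item[(iii)] $v_2,\ldots,v_{r-1}$ are alive in every word under consideration.
\end{itemize}
Initially the list contains all the inner walls. If we ever reach $r\le2$ we are done, since the survivors form a subset of the list. So let $r\ge3$ and consider the next move.

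Suppose that $v_j$, with $1<j<r$, dies at this move in some word. We claim that its track lands together with that of $v_{j-1}$ or $v_{j+1}$. By symmetry, assume that it dies with the nearest living wall on its left. If that wall is $v_{j-1}$, the claim holds. Otherwise $j=2$, and that wall started to the left of $v_1$ and has the same type as $v_1$. By T1 and T2, its track is never to the right of the track of $v_1$. By T1, the track of $v_1$ is then squeezed into the same gap. This proves the claim.

By T1 and T3, at most one pair of tracks in the list lands together, and the two are neighbours in the list. We update the list as follows.
\begin{itemize}
\item If there is no such pair, keep the list.
\item If neither member is $v_1$ or $v_r$, both die in every word. Remove both.
\item If the pair is $v_1,v_2$, then $v_1$ either was already dead or dies now, because $v_2$ was alive. Remove $v_1$. Treat the pair $v_{r-1},v_r$ symmetrically.
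\end{itemize}
In each case (i) and (ii) persist, and (iii) persists by the claim. At the end, only the fates of $v_1$ and $v_r$ can depend on the word.
\end{proof}

\subsection{Simple families}

Take a non-empty family of words of equal length over any alphabet. The \emph{patterns} of an interval of positions are the restrictions of those words to the interval.

\begin{definition}[simple]
Let $a\ge1$ and $D\ge2$. The family is \emph{$(a,D)$-simple} if its positions can be partitioned into intervals so that each interval has at most $D$ patterns, and the numbers of patterns add up to at most $aD$.
\end{definition}

Three closure properties will be needed.
\begin{itemize}
\item[F1)] Being $(a,D)$-simple is preserved by passing to a subfamily, and by inserting positions that have the same letter in all words. It is also preserved by replacing each position with a block determined by its letter, where the length of the block depends only on the position and may be zero.
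\item[F2)] Prefixing $k$ arbitrary bits gives an $(a+k,D)$-simple family.
\item[F3)] Pairing, position by position, the words of an $(a_1,D_1)$-simple family with those of an $(a_2,D_2)$-simple family gives an $(a_1+a_2,D_1D_2)$-simple family.
\end{itemize}
The first two are immediate. For F3, take the common refinement of the two partitions, and charge each new interval to an old interval with the same right end. An old interval is charged at most once. If it has $d$ patterns and belongs to the first partition, its charge is at most $dD_2$, and symmetrically for the second. The total is at most $(a_1+a_2)D_1D_2$.

\begin{lemma}\label{lem:planar}
The image of an $(a,D)$-simple family of binary words under a planar map is $(a,32D)$-simple.
\end{lemma}
\begin{proof}
Let the given partition have $N\le aD$ intervals. Call the $N+1$ gaps that delimit them \emph{borders}. For any gap $g$, let $g^-\le g^+$ be the final gaps of its two tracks. By T1 and T2, both are non-decreasing in $g$.

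Let $I$ be an interval with $d$ patterns, lying between borders $l$ and $r$. Its \emph{core} consists of the output cells between gaps $l^+$ and $r^-$, and is empty unless $l^+<r^-$. The cores are disjoint. A wall that ends strictly inside the core must have started strictly between $l$ and $r$. So the contents of the core are determined by its first cell, the pattern on $I$, and the set of surviving inner walls of $I$. By Lemma~\ref{lem:four}, the core has at most $8d$ patterns.

Cut the output at $g^-$ and $g^+$ for every border $g$. This gives at most $2N$ cuts, counting the two ends, and none is strictly inside a core. Next, consider each wall that, in some word of the family, is the first or last surviving inner wall of its interval. Cut at its final gap too, unless that gap is strictly inside a core. By Lemma~\ref{lem:four} this adds at most $8aD$ cuts. We obtain at most $10aD$ intervals, and each non-empty core is one of them.

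Any other surviving inner wall of $I$ has surviving inner walls of $I$ of the opposite type on both sides. Its final gap therefore lies between $l^+$ and $r^-$ inclusive. A surviving wall that started at a border ends at a cut. Hence every wall of every output word is at a cut or strictly inside a core.

An interval that is not a core thus has at most two patterns, all zeros or all ones. So no interval has more than $8D$ patterns, and the total is at most $8aD+20aD\le32aD$.
\end{proof}

\subsection{Chains}

Split $T$ into \emph{chains}: maximal paths $y_1,\ldots,y_k$ in which each $y_i$ with $i<k$ is the only child of $y_{i+1}$. The bottom register $y_1$ is either a leaf or has two children, which are the tops of other chains. There are fewer than $2w$ chains.

Fix a program. A \emph{run} is its execution from some initial vector in $V$. In a run, each chain has an output and an input. Both are words with one position for each instruction of the program.

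The \emph{output} at position $t$ is the content of $y_k$ just before instruction $t$. The \emph{input} at position $t$ is blank unless instruction $t$ writes $y_1$. If it does, substitute the current contents of any children into the instruction. This leaves a monotone function $g$ of $y_1$ alone, and the input is the pair $(u,u')=(g(1),g(0))$. By monotonicity, the instruction has the effect of
\[
y_1:=y_1\wedge u;\qquad y_1:=y_1\vee u'.
\]
The behaviour of a chain is thus determined by its initial contents and its input.

\begin{lemma}\label{lem:chain}
The following hold for each chain.
\begin{enumerate}
\item Its inputs, over all runs, form an $(a,D)$-simple family with $a=O(n)$ and $D=2^{O(w)}$.
\item Fix a stretch of consecutive instructions and the input to the chain during that stretch. The map from the contents of the chain at the start of the stretch to its contents at the end has a circuit of size $O(n^2)$. Only $O(n^2)$ instructions of the stretch are \emph{merging}, meaning that some two starting contents lead to different contents just before the instruction and to equal contents just after it.
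\end{enumerate}
\end{lemma}
\begin{proof}
We simulate the chain by moves. At each moment a register is either \emph{free}, and is represented by a cell, or \emph{fixed}, and has a content determined by the program. Initially all registers are free. The working word consists of the outputs recorded so far, then the cells of the free registers in the order $y_k,\ldots,y_1$, then the unread input bits in order of use. Regard the first unread bit as a free register $y_0$, and delete it after use.

Each assignment has the form $y_i:=g(y_i,y_{i-1})$ with $g$ monotone. Substitute the values of the fixed arguments. The result mentions only free registers, and falls under one of four cases.
\begin{itemize}
\item It is a constant. Delete the cell of $y_i$, if there is one, and make $y_i$ fixed.
\item It is $y_i$. Do nothing.
\item It is $y_{i-1}$. Delete the cell of $y_i$, if there is one, and duplicate the cell of $y_{i-1}$. The left copy represents $y_i$, which is now free.
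\item It is $y_i\wedge y_{i-1}$ or $y_i\vee y_{i-1}$. Duplicate the cell of $y_{i-1}$, and combine the left copy with the neighbouring cell of $y_i$.
\end{itemize}
Before each instruction of the program, if $y_k$ is free, duplicate its cell and keep the left copy as a recorded output. At the end, delete the cells of the registers.

The moves depend only on the program, so they form a planar map. It takes the initial contents followed by the input bits to the output, except for the positions at which $y_k$ is fixed. At those positions the output is the same in all runs.

By F1, F2 and Lemma~\ref{lem:planar}, if the inputs of a chain of $k$ registers are $(a,D)$-simple, then its outputs are $(a+k,32D)$-simple. A chain whose bottom is a leaf has the same input in all runs, so its inputs are $(1,2)$-simple. For any other chain, the input at each position is determined by the outputs of the two chains below it at that position, so F3 and F1 apply. Induction up the tree gives $a\le|T|+w$ and $D\le2^w32^{2w}$. This proves part 1.

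For part 2, begin the simulation afresh at the start of the stretch. Treat the input bits as fixed and record no outputs. The working word starts and ends with at most $k$ cells. Between instructions, it is just the contents of the chain with the fixed registers omitted. Both claims now follow from Lemma~\ref{lem:short}.
\end{proof}

\subsection{The count}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
Fix a program. For each chain, fix a partition as in part 1 of Lemma~\ref{lem:chain}, and call its intervals the \emph{epochs} of the chain. A chain has at most $aD$ epochs, each with at most $D$ input patterns.

\emph{Part 1.} Suppose that the rank drops at instruction $t$, which writes a register of chain $C$. Then two runs differ just before $t$ and agree everywhere just after it. Just before $t$ they can differ only in the written register. So $C$ receives the same input in both runs from position $t$ onwards.

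Let $I$ be the epoch of $C$ containing $t$, and let $\pi,\pi'$ be the input patterns of the two runs on $I$. Let $s$ be the first position of $I$ from which $\pi$ and $\pi'$ agree up to the end of $I$. Then $s\le t$. Instruction $t$ is merging for the stretch from $s$ to the end of $I$, with input given by $\pi$.

This stretch and its input are determined by $(C,I,\pi,\pi')$. There are at most $2w\cdot aD\cdot D^2$ such tuples. By Lemma~\ref{lem:chain}, each accounts for $O(n^2)$ values of $t$. The total is small.

\emph{Part 2.} We show that the map computed by the program has a circuit of small size. For each chain, each of its epochs and each two distinct patterns of that epoch, choose a position at which the patterns differ. Call these positions the \emph{probes} of the chain. There are at most $aD^3$ of them, and the input letters at the probes determine the pattern of every epoch.

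The \emph{checkpoints} of a chain are the ends of its epochs, together with the moments just before the probes of the chain immediately above it, if there is one. Working up the tree, we compute the contents of each chain at each of its checkpoints from the initial vector.

The input letters at the probes of a chain are computed, with $O(1)$ gates each, from the checkpoint contents of the chains below. From these letters we compute, for each epoch and each of its patterns, a bit saying whether that pattern occurs.

Now take the checkpoints in temporal order. For a checkpoint in an epoch $I$, the contents at the start of $I$ are already available. For each of the at most $D$ patterns of $I$, apply the circuit of Lemma~\ref{lem:chain} for the stretch from the start of $I$ to the checkpoint. Select the correct result using the pattern bits.

The whole circuit has size polynomial in $n$ and $D$, which is small. It computes the final contents of every chain, because the end of the last epoch is a checkpoint. There are $2^{O(s\log s)}$ circuits with at most $s$ gates, inputs and outputs, and part 2 follows.
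\end{proof}

\begin{lemma}\label{lem:labels}
At most $2^{n^{O(1)}2^{O(w)}}$ labels are reachable from initial labels by STEP. The number of priorities on their edges is small.
\end{lemma}
\begin{proof}
After $t$ steps, the entries $F[s_j,t]$ of a monitor are computed by initial segments of a single program, namely the one that performs $f_{t-1},f_{t-2},\ldots,f_0$ in that order. Their ranks are distinct. By part 1 of Lemma~\ref{lem:prog}, the length of the list is small, and hence so is every grade. By part 2, the logarithm of the number of possible lists is small.

There are at most $n$ monitors. So the number $r$ of complaints that can ever be raised is small. There are at most $(r+1)^r$ queues and at most $2r+1$ priorities. Finally, there are $2^{O(n)}$ hues and $2^{O(n^2)}$ sequences $P$.
\end{proof}

No label occurs twice on a branch, and STEP proposes at most $n+1$ edges. This proves part 2 of Theorem~\ref{thm:main}.

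\section{Complexity, Lower Bounds and Comparisons}\label{sec:complex}

To decide satisfiability, we solve the game of Section~\ref{sec:compl}, so that each label is treated only once. We use the theorem of Calude et al.\ \cite{CJKLS17} that a parity game with $N$ vertices and at most $\log N$ priorities can be solved in time polynomial in $N$. By padding, a game with $N$ vertices and $p$ priorities can be solved in time polynomial in $N+2^p$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
By Lemmas~\ref{lem:sound} and~\ref{lem:compl}, $\phi$ is satisfiable iff Builder wins. Store each map $V\to V$ as a table of size $2^{O(n)}$. A label admits $2^{O(n^2)}$ applications of STEP. By Lemma~\ref{lem:labels}, the reachable part of the game can be constructed and solved in time $2^{n^{O(1)}2^{O(w)}}$.

A positional winning strategy defines a graph on reachable labels in which every infinite path from the root is fair. By Lemma~\ref{lem:sound} this graph is a model, and it has the required size.
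\end{proof}

Satisfiability is thus in EXPTIME for formulas of width $O(\log n)$. For each fixed $w\ge1$, it is EXPTIME-complete on formulas of width at most $w$, since these include CTL.

We turn to the lower bound. It uses the familiar technique of comparing the cells of a long counter by their addresses \cite{VS85,JL03}. Doubly exponential lower bounds on model size are known \cite{Lan08}. The construction below keeps track of the width and also gives the bound for trees.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use atoms $c_1,\ldots,c_m,e_1,\ldots,e_m,b,r,z,p$. Put $e_0=\truth$, write $\oplus$ for exclusive or, and let
\[
\ell=\neg z\wedge Xz,\qquad \nu=\neg e_m\U\bigl(e_m\wedge X(\neg e_m\U\ell)\bigr).
\]
Let $\theta_m$ be the conjunction of the following formulas, with $i$ ranging over $1,\ldots,m$:
\begin{itemize}
\item[L1)] $\neg z\wedge r\wedge\bigwedge_i\neg c_i\wedge A(\neg b\U(\neg b\wedge e_m))$;
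\item[L2)] $AG\bigwedge_i\bigl((e_i\leftrightarrow(e_{i-1}\wedge c_i))\wedge(Xc_i\leftrightarrow(c_i\oplus e_{i-1}))\bigr)$;
\item[L3)] $AG\bigl(Xr\leftrightarrow(e_m\vee(r\wedge b))\bigr)$;
\item[L4)] $AG(z\to Xz)\wedge AG\bigl(\neg z\to(EXz\wedge EX(\neg z\wedge p)\wedge EX(\neg z\wedge\neg p))\bigr)$;
\item[L5)] $AGA\Bigl(\bigl(\nu\wedge\bigwedge_i(c_i\leftrightarrow F(\ell\wedge c_i))\bigr)\to\bigl((b\oplus r)\leftrightarrow F(\ell\wedge b)\bigr)\Bigr)$.
\end{itemize}
The length is $O(m)$. The width is $2m+3$, attained by the inner $A$ of L5.

Along any path from the initial state, the $c_i$ count modulo $2^m$. This divides the path into blocks of $2^m$ states, each ending where $e_m$ holds. The values of $b$ in a block spell a number, least significant bit first. The first such number is $0$. By L3, $r$ is the carry, so the values of $b\oplus r$ spell the next number modulo $2^{2^m}$.

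Call a state \emph{marked} if $z$ holds there. By L4, $\ell$ holds at most once on any fullpath. The premise of L5 therefore says that $\ell$ holds at the same address in the next block. Every finite unmarked path can be continued to a marked state. So L5 forces the blocks of every unmarked path from the initial state to spell $0,1,2,\ldots$ modulo $2^{2^m}$.

The formula is satisfiable. Take a tree in which each unmarked node has the three children required by L4 and each marked node has one marked child. Let the $c_i$, the $e_i$, $b$ and $r$ depend only on depth, as just described.

In any model, all unmarked fullpaths from the initial state carry the same sequence of values of $c_1,\ldots,c_m,b$. This sequence is periodic, with least period $L=2^m2^{2^m}$. Suppose that a state is reached by unmarked paths of lengths $t$ and $t'$. Continuing both by the same unmarked fullpath shows that $t\equiv t'\pmod L$. So an unmarked path from the initial state with fewer than $L$ edges repeats no state, and the model has at least $L$ states.

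In a tree with up-links, such a path uses no up-link, since its first up-link would repeat a state. Hence some branch has at least $L$ nodes. Moreover, each node reached by an unmarked path of fewer than $L-1$ edges has two unmarked children, which differ on $p$. So the tree has at least $2^{L-1}\ge2^{2^{2^m}}$ nodes.
\end{proof}

The term $2^{O(w)}$ in the bounds on branch length and model size therefore cannot be replaced by $2^{o(w)}$. Theorem~\ref{thm:lower} also applies to the tableaux of \cite{Rey13}, since a successful one is itself a model of this shape. No repetition check can make those tableaux, or ours, smaller than triply exponential in the worst case. This is why part 3 of Theorem~\ref{thm:main} shares labels between branches.

Friedmann, Latte and Lange predicted that an efficient repetition check for Reynolds' tableaux would involve determinisation \cite{FLL13}. Our monitors are indeed deterministic automata. The gain is in their size: the general translations from LTL, such as \cite{EKS18}, come with doubly exponential bounds in the number of subformulas.

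Earlier restrictions that lower the cost bound the number of temporal operators under a quantifier \cite{KG96}, or limit the connectives available \cite{AL04}. The timed construction of \cite{NP10} confines the double exponential to the unbounded operators, but counts all of them. Width counts only the innermost ones. For comparison, the four asymptotic benchmark series reported in \cite{Rey13} all have width 1, so our bound on them is singly exponential.

\section{Conclusion}

We have given a sound and complete tableau for CTL* in which both looping and failure are decided on the current branch. Branch length, model size and decision time are doubly exponential only in the width of the formula. For branch length and model size, this dependence is optimal up to the constant in $2^{O(w)}$.

We have not tried to minimise that constant or the polynomial in $n$. An implementation would also need to replace the tables in the monitors by something more compact, such as the circuits of Section~\ref{sec:count}. The monitors concern only linear-time formulas, so it would be natural to try them in decision procedures for multi-agent logics such as ATL*.

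\end{document}
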